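\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\DNN}{\mathit{DNN}}
\newcommand{\CP}{\mathit{CP}^*}
\DeclareMathOperator{\edge}{edge}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\cp}{cp}

\title{Optimal approximation of overlapping modularity\\ using low-cardinality embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-cardinality methods for community detection maximize modularity over nonnegative unit vectors with at most $k$ nonzero entries. On small networks they have been observed to reach the value of the semidefinite relaxation. We determine how close to that value they can come in general. The worst-case gap, with unlimited cardinality, is exactly a constant $\Gamma\in(0.19,0.22)$ given by a one-dimensional Gaussian variational problem. A polynomial-time rounding algorithm achieves additive error $\Gamma+O(1/k)$ with cardinality $k$. Under the Small-Set Expansion Hypothesis, error $\Gamma-O(1/k)$ is NP-hard, so the rounding is asymptotically optimal among all efficient algorithms. The same method gives the exact worst-case entrywise distance between doubly nonnegative and completely positive correlation matrices. It also shows that the semidefinite relaxation of ordinary modularity has an additive integrality gap above $1/3$.
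\end{abstract}

\section{Introduction}
Modularity maximization \cite{ng} is among the most widely used ways to find communities in a network. It is NP-hard \cite{brandes} and is usually attacked by greedy moves of single nodes. Wang and Kolter \cite{wk} improved these moves by letting each node belong to as many as $k$ communities. Their Locale algorithm represents a node by a nonnegative unit vector of cardinality at most $k$ and runs coordinate ascent on the resulting \emph{generalized modularity problem}. A semidefinite program (SDP) bounds this problem from above. On the networks where they could solve the SDP, cardinality $8$ came within $10^{-4}$ of the bound, and larger cardinality met it. Two questions follow. How much of the SDP value can low-cardinality embeddings capture on an arbitrary graph? And how good an embedding can be found in polynomial time?

In this paper, we show that one constant $\Gamma\in(0.19,0.22)$ answers both questions. Every SDP solution can be rounded to an embedding of cardinality $k$ with a loss of at most $\Gamma+O(1/k)$. On some graphs, every embedding of every cardinality loses almost $\Gamma$, so no initialization or update order brings Locale near the SDP value. Finally, under the Small-Set Expansion Hypothesis, it is NP-hard to come within $\Gamma-O(1/k)$ of the best embedding of cardinality $k$. For graphs of high modularity we determine the whole tradeoff between the optimum and the value that can be found efficiently. To our knowledge, this is the first sharp additive approximation threshold for a modularity objective.

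Overlap is what makes a sharp answer possible, for two reasons. First, rounding to a partition leads to the problem of optimally partitioning Gaussian space, whereas overlapping communities can be optimized one at a time. Second, the known reduction from small-set expansion to partitioning loses a factor of two in the noise rate \cite{rst}. The loss arises because a node has to choose one of several equally good labels, and an embedding can keep all of them.

The results extend beyond community detection. We find the exact dimension-free error of the doubly nonnegative relaxation of completely positive programs with unit diagonal, and we show that no efficient relaxation has smaller error under the Unique Games Conjecture. For ordinary modularity, we show that no rounding can guarantee to come within $1/3$ of the SDP value. The best known rounding comes within $0.3790$ \cite{gm}.

\section{Background and related work}

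\paragraph{Notation.}
A graph has symmetric weights $a_{ij}\ge0$, degrees $d_i=\sum_ja_{ij}$ and total weight $2m=\sum_id_i$. A random edge is the pair $(i,j)$ with probability $a_{ij}/2m$, and a random node is $i$ with probability $\pi_i=d_i/2m$. For a matrix $X$, let
\[
\edge(X)=\sum_{ij}\frac{a_{ij}}{2m}X_{ij},\qquad \nul(X)=\sum_{ij}\pi_i\pi_jX_{ij},\qquad Q(X)=\edge(X)-\nul(X).
\]
For a matrix $V$ with columns $v_i$, we abbreviate $Q(V^TV)$ to $Q(V)$. We write $\card(v)$ for the number of nonzero entries of $v$ and $e(t)$ for the $t$-th basis vector. The letter $g$ denotes a standard Gaussian, with density $\psi$ and tail $\Psi(h)=\Pr[g>h]$.

\paragraph{Generalized modularity maximization.}
The problem of \cite{wk}, with the number $r$ of communities left free, and its relaxation are
\begin{align}
Q_k&=\max\{Q(V)\mid v_i\in\bR^r_+,\ \norm{v_i}=1,\ \card(v_i)\le k\ \ \forall i\},\label{eq:qk}\\
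\SDP&=\max\{Q(X)\mid X\succeq0,\ X\ge0,\ X_{ii}=1\ \ \forall i\}.\label{eq:sdp}
\end{align}
Put $Q_\infty=\sup_kQ_k$. Then $Q_1$ is ordinary maximum modularity, and $Q_1\le Q_k\le Q_\infty\le\SDP\le1$. Zhang et al.\ \cite{zlwz} studied \eqref{eq:qk} earlier and proved recovery guarantees in block models. Both papers show convergence to stationary points. Neither gives a worst-case approximation guarantee.

\paragraph{Semidefinite rounding.}
For $k=1$, rounding \eqref{eq:sdp} has given additive errors $0.4672$ \cite{dlt}, $0.42084$ \cite{kmm} and $0.3790$ \cite{gm}, and the problem is APX-hard \cite{dd}. We treat the edge and null terms by convexity, as in \cite{kmm}. Choosing the best function of a Gaussian projection, and matching it by a Gaussian integrality gap, follows work on max-cut \cite{fl,ow}. Garc\'ia-Soriano and Miyauchi \cite{gm} obtain an integrality gap for correlation clustering by applying Borell's inequality \cite{borell} to each cluster. We use the same cluster-by-cluster step for ordinary modularity.

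\paragraph{Small-set expansion and noise stability.}
For a regular graph $G$, let $\mu$ be the uniform measure on its nodes, and let $e_G(S)$ be the probability that a random edge has both ends in $S$. The \emph{Small-Set Expansion Hypothesis} (SSEH) \cite{rs,rst} states that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish
\begin{center}
\begin{tabular}{ll}
\textsc{Yes}:& some set $S$ with $\mu(S)=\delta$ has $e_G(S)\ge(1-\eta)\delta$;\\
\textsc{No}:& every set $S$ with $\mu(S)=\delta$ has $e_G(S)\le\eta\delta$.
\end{tabular}
\end{center}
It implies the Unique Games Conjecture (UGC) \cite{khot}. A proof of the UGC has been announced \cite{openai}, but we keep it as a hypothesis. The optimality theory for constraint satisfaction \cite{kkmo,raghavendra} does not cover modularity, because the negative weights in $Q$ are dictated by the degrees and cannot be chosen by a reduction. Our construction is a simplified form of the reduction of Raghavendra, Steurer and Tulsiani \cite{rst}, who compared its expansion to that of Gaussian space. We give a direct martingale proof of the comparison, based on the Hessian identity of \cite{mn,dmn}. The lossless completeness bound is new.

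\paragraph{Copositive programming.}
Let $\DNN_n$ be the feasible set of \eqref{eq:sdp}. Let $\CP_n\subseteq\DNN_n$ consist of the completely positive matrices with unit diagonal, which are the Gram matrices of nonnegative unit vectors. Thus $Q_\infty$ is the maximum of $Q$ over $\CP_n$. The two sets coincide exactly when $n\le4$, and hierarchies of tighter relaxations of the completely positive cone are known; see the survey \cite{dur}. We are not aware of an earlier determination of their largest entrywise distance.

\section{The approximation threshold and application to copositive programming}
We first define $\Gamma$ and state the main theorems. We then describe the rounding algorithm and the graphs that show it to be optimal. The last subsection applies these tools to two other problems.

\subsection{Generalized modularity in Gaussian space}
A \emph{profile} is a function $\varphi:\bR\to\bR_+$ with $\E\varphi(g)^2=1$. It describes the strength of membership in one community. For standard Gaussians $g,g'$ with correlation $\rho\in[0,1]$, its \emph{kernel} is
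\begin{equation}\label{eq:kernel}
K_\varphi(\rho)=\E\,\varphi(g)\varphi(g')=\sum_{j\ge0}\hat\varphi_j^{\,2}\rho^j,
\end{equation}
where $\hat\varphi_j$ are the coefficients in the orthonormal Hermite basis. Let $\mathcal K$ be the set of finite mixtures of kernels. Every $K\in\mathcal K$ is convex and nonnegative on $[0,1]$ with $K(1)=1$, so
\begin{equation}\label{eq:chord}
K(x)\le K(0)+x\qquad(0\le x\le1).
\end{equation}
Define
\begin{equation}\label{eq:gamma}
W(\rho)=\sup_\varphi\big[K_\varphi(\rho)-K_\varphi(0)\big],\qquad \Gamma=\max_{0\le\rho\le1}\big[\rho-W(\rho)\big].
\end{equation}
The function $W$ is convex and lower semicontinuous on $[0,1]$, hence continuous, and $W(0)=0$, $W(1)=1$. Section~\ref{sec:num} shows that $0.19<\Gamma<0.22$. So the smallest maximizer $\rho_*$ in \eqref{eq:gamma} lies in $(0,1)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for every fixed $k$.
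\begin{enumerate}
\item[(a)] A randomized polynomial-time algorithm finds, on every graph, an embedding $V$ of cardinality at most $k$ with $\E\,Q(V)\ge\SDP-\Gamma-C/k$.
\item[(b)] The supremum of $\SDP-Q_\infty$ over all graphs equals $\Gamma$.
\item[(c)] Under the SSEH, if $k>C/\Gamma$, it is NP-hard to find an embedding $V$ with $Q(V)\ge Q_k-\Gamma+C/k$. This holds even when $V$ may have any cardinality.
\end{enumerate}
\end{theorem}

Above $\rho_*$, the function $W$ gives the exact tradeoff.

\begin{theorem}\label{thm:curve}
Fix $s\in[\rho_*,1)$, $\eps>0$ and $k$.
\begin{enumerate}
\item[(a)] On every graph with $\SDP\ge s$, one can find in randomized polynomial time an embedding of cardinality at most $k$ with $\E\,Q(V)\ge W(s)-O_s(1/k)$.
\item[(b)] Some graph has $\SDP\ge s-\eps$ and $Q_\infty\le W(s)+\eps$.
\item[(c)] Under the SSEH, it is NP-hard to distinguish $Q_k\ge s-C'/k$ from $Q_\infty\le W(s)+\eps$, whenever $s-C'/k>W(s)+\eps$. Here $C'$ is an absolute constant.
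\end{enumerate}
\end{theorem}

Parts (a) of both theorems are proved in Section~\ref{sec:round}. Theorem~\ref{thm:main}(b,c) then follows from Theorem~\ref{thm:curve}(b,c) at $s=\rho_*$, with $\eps\to0$ in (b) and $\eps=1/k$ in (c). The lower bounds also hold for simple unweighted graphs (Appendix~\ref{app:curve}).

\subsection{Rounding with an optimal profile}\label{sec:round}
Let $T_s\varphi(x)=\E\,\varphi(sx+\sqrt{1-s^2}\,g)$ be the Gaussian noise operator.

\begin{proposition}\label{prop:profile}
Let $s\in(0,1)$. The supremum defining $W(s)$ is attained. Every maximizer has a finite fourth moment and satisfies
\begin{equation}\label{eq:fixed}
W(s)\,\varphi=(T_s\varphi-\E\varphi)_+ .
\end{equation}
For every subgradient $b$ of $W$ at $s$, some mixture $K$ of the kernels of at most two maximizers has $K'(s)=b$.
\end{proposition}

The proof is in Appendix~\ref{app:profile}. Equation \eqref{eq:fixed} has the form of the Locale update without a cardinality limit: average over neighbors, subtract the null model, keep the positive part, and rescale. The algorithm transfers this Gaussian solution to the input graph.

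\begin{algorithm}[H]
\caption{Rounding an SDP solution to cardinality $k$}\label{alg}
\begin{algorithmic}[1]
\Procedure{ProfileRounding}{$X\in\DNN_n$, profile $\varphi$, cardinality $k$}
\State Find unit vectors $z_i\in\bR^n$ with $z_i^Tz_j=X_{ij}$.
\State Draw independent standard Gaussian vectors $g_1,\dots,g_k\in\bR^n$.
\State $u_i\gets(\varphi(g_1^Tz_i),\dots,\varphi(g_k^Tz_i))$ for every node $i$.
\State \Return $v_i=u_i/\norm{u_i}$ \Comment{use $e(1)$ if $u_i=0$}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
The output of Algorithm~\ref{alg} satisfies $|\E\,v_i^Tv_j-K_\varphi(X_{ij})|=O(\E\varphi(g)^4/k)$ for all $i,j$, with an absolute implied constant.
\end{lemma}

The proof is in Appendix~\ref{app:round}. For $s\in[\rho_*,1)$, the function $W$ has a subgradient $b\ge1$ at $s$, and we can take $b=1$ when $s=\rho_*$. Take the corresponding mixture $K$ from Proposition~\ref{prop:profile}, and run Algorithm~\ref{alg} with a profile drawn from it. We bound $K$ from below by its tangent at $s$ in the edge term, and from above by \eqref{eq:chord} in the null term. Since $\nul(X)\ge0$, this gives
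\begin{align*}
\E\,Q(V)&\ge K(s)+b(\edge(X)-s)-K(0)-\nul(X)-O_s(1/k)\\
&\ge W(s)+b\,(Q(X)-s)-O_s(1/k).
\end{align*}
Applied to a solution of \eqref{eq:sdp} with accuracy $1/k$, this proves Theorem~\ref{thm:curve}(a). At $s=\rho_*$ the last line is $Q(X)-\Gamma-O(1/k)$ for every $X$, which proves Theorem~\ref{thm:main}(a). The profiles do not depend on the graph. For fixed $k$ they can be replaced by step functions within $1/k$ in $L^4$, so the algorithm has a finite description.

\subsection{Graphs on which the rounding cannot be improved}
For Gaussians $g,g'$ with correlation $\rho$, define $\Lambda_\rho$ on $[0,1]^2$ by
\[
\Lambda_\rho(\Psi(h),\Psi(h'))=\Pr[g>h,\ g'>h'].
\]
Call a graph \emph{$(\rho,\gamma)$-Gaussian} if all functions $F,F'$ from its nodes to $[0,1]$ satisfy
\[
\E\,F(i)F'(j)\le\Lambda_\rho(\E_\pi F,\E_\pi F')+\gamma,
\]
where $(i,j)$ is a random edge.

\paragraph{Bag graphs.}
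Let $G$ be a regular graph on $\Omega$. The \emph{bag graph} $H(G,N,\rho)$ has node set $\Omega^N$, and its random edge is generated as follows. Independently for $t=1,\dots,N$, let $(x_t,y_t)$ be a random edge of $G$ with probability $\rho$, and a pair of independent uniform nodes otherwise. Join $x$ to a uniformly random reordering of $y$. This distribution is symmetric and has uniform marginals.

\begin{theorem}\label{thm:bag}
For every $\rho\in(0,1)$ and $\gamma>0$ there are $B,N_0\ge1$ and $\omega>0$ with the following property. If $N\ge N_0$ and
\begin{equation}\label{eq:sse}
e_G(S)\le\omega/N\quad\text{whenever}\quad\mu(S)\le B/N,
\end{equation}
then $H(G,N,\rho)$ is $(\rho,\gamma)$-Gaussian.
\end{theorem}

The proof is in Appendix~\ref{app:bag}. The error $\gamma$ cannot simply be summed over the communities of an embedding, because their number is unbounded. The next proposition avoids this by compressing the whole embedding into one random bounded function. We state it with general weights on the two terms of $Q$. For $p\in[0,1]$, let
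\[
W_p(\rho)=\sup_\varphi\big[pK_\varphi(\rho)-(1-p)K_\varphi(0)\big].
\]
Then $W=2W_{1/2}$. Also $0\le W_p\le1$, since $K_\varphi(0)=(\E\varphi)^2$ can be arbitrarily small.

\begin{proposition}\label{prop:sound}
Let $L\ge1$. On a $(\rho,e^{-2L})$-Gaussian graph, every $Y\in\CP_n$ and $p\in[0,1]$ satisfy
\[
p\edge(Y)-(1-p)\nul(Y)\le W_p(\rho)+13/L.
\]
In particular, $Q_\infty\le W(\rho)+26/L$.
\end{proposition}

The proof is in Appendix~\ref{app:sound}.

\paragraph{Solutions of value $\rho$.}
Suppose now that $G$ has small sets that few edges leave, and that a typical bag contains about $k/2$ points from them. Each such point suggests a community for the bag, and adjacent bags share a fraction $\rho$ of their suggestions. A partition has to select one suggestion. Selecting by a common random priority gives agreement about $\rho/(2-\rho)$, which corresponds to the factor of two in \cite{rst}. The normalized indicator of all the suggestions instead gives inner product $\rho-O(1/k)$. This proves the hardness result. For the integrality gap, $G$ is a noisy hypercube. It satisfies \eqref{eq:sse}, yet its bag graph has SDP value nearly $\rho$. Appendix~\ref{app:curve} gives both arguments and completes the proof of Theorem~\ref{thm:curve}.

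\subsection{Consequences for copositive programming and ordinary modularity}
For a matrix $D$, let $\cp(D)=\max_{Y\in\CP_n}\sum_{ij}D_{ij}Y_{ij}$. Define
\[
\Delta=\inf_{K\in\mathcal K}\ \max_{0\le x\le1}|K(x)-x|.
\]

\begin{theorem}\label{thm:cp}
\begin{enumerate}
\item[(a)] We have $\displaystyle\sup_n\ \max_{X\in\DNN_n}\ \min_{Y\in\CP_n}\ \max_{ij}|X_{ij}-Y_{ij}|=\Delta$.
\item[(b)] Under the UGC, for every $\eps\in(0,\Delta)$ there is a number $c$ for which it is NP-hard to distinguish $\cp(D)\ge c$ from $\cp(D)\le c-\Delta+\eps$, for matrices with $\sum_{ij}|D_{ij}|\le1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cp}. By (a), the doubly nonnegative relaxation overestimates $\cp(D)$ by at most $\Delta\sum_{ij}|D_{ij}|$. By (b), if the UGC holds and $\mathrm P\ne\mathrm{NP}$, no upper bound computable in polynomial time has a smaller worst-case constant.

The gap graphs also limit every method that rounds \eqref{eq:sdp} to a partition.

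\begin{theorem}\label{thm:third}
There is a graph with $\SDP-Q_1>1/3$.
\end{theorem}

The proof is in Appendix~\ref{app:third}. Together with \cite{gm}, this places the additive integrality gap for ordinary modularity between $1/3$ and $0.3790$.

\section{Numerical values}\label{sec:num}
The constants $\Gamma$ and $\Delta$ are exact but have no closed form that we know of. The following bounds need only a table of the normal distribution.

\begin{proposition}\label{prop:num}
We have $0.19<\Gamma<0.22$ and $0.095<\Delta<0.112$.
\end{proposition}

The proof is in Appendix~\ref{app:num}. The upper bounds use the two profiles in Table~\ref{tab}. In particular, Algorithm~\ref{alg} with $\varphi(x)\propto(x-3/4)_+$ already loses at most $0.22+O(1/k)$.

\begin{table}[h]
\centering
\caption{The weights $w_j=\hat\varphi_j^{\,2}$ of the profile $\varphi(x)\propto(x-t)_+$, rounded down. The last column is an upper bound on $\max_x[x-K_\varphi(x)+K_\varphi(0)]$.}\label{tab}
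\begin{tabular}{cccccccc}
\toprule
$t$&$w_0$&$w_1$&$w_2$&$w_3$&$w_4$&$w_5$&loss\\
\midrule
$3/4$&0.1341&0.4004&0.3535&0.0662&0.0056&0.0196&0.2195\\
$7/8$&0.1118&0.3683&0.3745&0.0955&0.0017&0.0238&0.2232\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
A single Gaussian variational problem determines both how much of the SDP value low-cardinality embeddings can capture and, under the SSEH, how well they can be optimized. The agreement between Locale and the SDP observed in \cite{wk} therefore depends on the networks tested. Our gap graphs are very large, and it would be useful to know which properties of real networks exclude them.

The upper and lower bounds meet only as $k$ grows. The exact threshold for a small fixed $k$, including $k=1$, remains open, as does the full tradeoff below $\rho_*$. Algorithm~\ref{alg} also needs an SDP solution, and we do not know whether coordinate ascent alone achieves its guarantee.

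\section{Broader impact}
This work is theoretical. Its main practical message is that a large gap between a computed modularity and the SDP bound need not mean that a better community assignment exists.

\appendix

\section{Proof of Proposition~\ref{prop:profile}}\label{app:profile}
Let $\mathcal B$ be the set of nonnegative functions in the unit ball of Gaussian $L^2$. It is weakly sequentially compact. The series
\[
J(\varphi,s)=\sum_{j\ge1}\hat\varphi_j^{\,2}s^j=\langle\varphi,T_s\varphi\rangle-(\E\varphi)^2
\]
and its derivative in $s$ converge uniformly on $\mathcal B\times[0,s_0]$ for each $s_0<1$. Both are therefore jointly continuous when $\mathcal B$ has the weak topology. So $J(\cdot,s)$ attains its maximum on $\mathcal B$. The maximum is positive, and by homogeneity a maximizer $\varphi$ has norm one.

The quadratic form $W(s)\norm{f}^2-J(f,s)$ is nonnegative for $f\ge0$ and vanishes at $\varphi$. Differentiating in nonnegative directions shows that $W(s)\varphi-T_s\varphi+\E\varphi\ge0$ almost everywhere. This function is orthogonal to $\varphi$, so it vanishes where $\varphi>0$. This is \eqref{eq:fixed}.

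In particular $W(s)\varphi\le T_s\varphi$, and iterating gives $W(s)^j\varphi\le T_{s^j}\varphi$. Choose $j$ with $s^j\le1/\sqrt3$. Hypercontractivity \cite{od} gives $\norm{T_{s^j}\varphi}_4\le\norm{\varphi}_2$, so $\norm{\varphi}_4\le W(s)^{-j}$.

For a maximizer $\varphi$ at $s$, the convex function $J(\varphi,\cdot)$ lies below $W$ and touches it at $s$. Hence $K_\varphi'(s)$ is a subgradient of $W$ at $s$. Take maximizers at points decreasing to $s$, and pass to a weak limit along a subsequence. By joint continuity, the limit is a maximizer at $s$, and the slope of its kernel is the right derivative of $W$. The left derivative is obtained in the same way. Every subgradient is a convex combination of these two slopes. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
The vector $Z=(u_i^Tu_j,\norm{u_i}^2,\norm{u_j}^2)/k$ is an average of $k$ independent copies of one random vector. Its mean is $z=(K_\varphi(X_{ij}),1,1)$, and $\E\norm{Z-z}^2\le3\E\varphi(g)^4/k$. Let $\ell$ be the first-order Taylor polynomial of $(c,a,b)\mapsto c/\sqrt{ab}$ at $z$. Then
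\[
|v_i^Tv_j-\ell(Z)|=O(\norm{Z-z}^2).
\]
For $\norm{Z-z}\le1/2$ this is Taylor's theorem. Otherwise it holds because $v_i^Tv_j\in[0,1]$ and $|\ell(Z)|\le1+2\norm{Z-z}$. Taking expectations finishes the proof, since $\E\,\ell(Z)=K_\varphi(X_{ij})$. \qed

\section{Proof of Theorem~\ref{thm:bag}}\label{app:bag}
Write $\Lambda=\Lambda_\rho$, with subscripts for partial derivatives. The function $\Lambda$ is $1$-Lipschitz in each argument, and $\Lambda(u,u')\ge uu'$ because $\rho\ge0$. At $u=\Psi(h)$, $u'=\Psi(h')$ we have $\Lambda_1=\Psi\big((h'-\rho h)/\sqrt{1-\rho^2}\big)$. Differentiating again gives
\[
\Lambda_{12}>0,\qquad \Lambda_{11}=-\rho\Lambda_{12}\frac{\psi(h')}{\psi(h)},\qquad \Lambda_{22}=-\rho\Lambda_{12}\frac{\psi(h)}{\psi(h')}.
\]
Thus $\Lambda$ is concave in each argument separately, and
\begin{equation}\label{eq:hess}
\tfrac12\Lambda_{11}a^2+\tfrac12\Lambda_{22}b^2+\rho\Lambda_{12}ab\le0\qquad\text{for all }a,b\in\bR.
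\end{equation}
We reveal the pairs $(x_t,y_t)$ one at a time and follow $\Lambda$ along the two resulting martingales. Small increments are controlled by \eqref{eq:hess}, a large increment of one martingale by separate concavity, and simultaneous large increments by \eqref{eq:sse}. The parameters $\kappa,\theta,\tau\in(0,1/4)$ and $R\ge1$ are chosen at the end.

\paragraph{Symmetrizing.}
The pairs $(x_t,y_t)$ are exchangeable. So the edge expectation of $F\cdot F'$ equals $\E\,F(x)F'(y)$ once both functions are averaged over all reorderings of their arguments. This preserves their means, and we may assume that $F$ and $F'$ are symmetric. Next replace $F$ by $\kappa+(1-2\kappa)F$, and likewise $F'$. Each side of the desired inequality changes by at most $2\kappa$. Both functions now take values in $I=[\kappa,1-\kappa]$. Let $C_0=C_0(\kappa,\rho)$ bound the second and third partial derivatives of $\Lambda$ on $I^2$.

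Let $\mathcal F_t$ be generated by the first $t$ pairs, and put
\[
M_t=\E[F(x)\mid x_1,\dots,x_t],\qquad M_t'=\E[F'(y)\mid y_1,\dots,y_t].
\]
Both are $\mathcal F_t$-martingales with values in $I$.

\paragraph{Dropping the last coordinates.}
Assume $\theta N\ge1$, and let $T=N-\lceil\theta N\rceil$. Use the orthogonal (Efron--Stein) decompositions $F=\sum_{A\subseteq[N]}F_A$ and $F'=\sum_AF'_A$ \cite{od}. Mean-zero functions of $x_t$ and of $y_t$ have correlation at most $\rho$ in absolute value. Hence $|\E F_A(x)F'_A(y)|\le\rho^{|A|}\norm{F_A}\norm{F'_A}$, and terms indexed by different sets are uncorrelated. By symmetry, the two norms depend only on $|A|$. Among the sets of size $j$, a fraction at most $2\theta j$ is not contained in $[T]$. Since $j\rho^j\le1/(1-\rho)$ and $\sum_A\norm{F_A}\norm{F'_A}\le1$, we get
\begin{equation}\label{eq:drop}
\E\,F(x)F'(y)\le\E\,M_TM_T'+\frac{2\theta}{1-\rho}.
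\end{equation}

\paragraph{Bounding the conditional variances.}
For $0\le t<N$ and $z\in\Omega$, let
\[
f_t(z)=\E[F(x)\mid x_1,\dots,x_t,\ x_N=z]-M_t,\qquad \sigma_t^2=\E_{z\sim\mu}f_t(z)^2.
\]
By symmetry, $M_{t+1}-M_t=f_t(x_{t+1})$, so $\sum_{t<N}\E\sigma_t^2\le1$. For each $z$, the sequence $f_t(z)$ is a martingale, so $\sigma_t^2$ is a submartingale. Its expectations are nondecreasing, and therefore $\E\sigma_T^2\le1/(N-T)\le1/(\theta N)$.

Define $f'_t$ and $\sigma'_t$ from $F'$ in the same way. Let $\nu$ be the first $t<T$ with $\max(\sigma_t^2,\sigma_t'^2)>R/N$, and let $\nu=T$ if there is none. Doob's maximal inequality gives
\begin{equation}\label{eq:stop}
\Pr[\nu<T]\le\frac{2}{\theta R}.
\end{equation}

\paragraph{One step.}
Condition on $\mathcal F_t$, on the event $t<\nu$. Write $(u,u')=(M_t,M'_t)$, $\xi=f_t(x_{t+1})$ and $\zeta=f'_t(y_{t+1})$. The increments $\xi,\zeta$ have mean zero, variance at most $R/N$ and absolute value at most one. Let $\bar\xi=\xi\one\{|\xi|\le\tau\}$ and $\bar\zeta=\zeta\one\{|\zeta|\le\tau\}$. With derivatives taken at $(u,u')$,
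\begin{equation}\label{eq:pure}
\Lambda(u+\xi,u')-\Lambda(u,u')-\Lambda_1\xi\le\tfrac12\Lambda_{11}\bar\xi^2+C_0\tau\xi^2.
\end{equation}
This follows from Taylor's theorem if $|\xi|\le\tau$, and from concavity otherwise. The same bound holds in the second argument.

The mixed difference $d=\Lambda(u+\xi,u'+\zeta)-\Lambda(u+\xi,u')-\Lambda(u,u'+\zeta)+\Lambda(u,u')$ is the signed integral of $\Lambda_{12}$ over a rectangle in $I^2$. We claim that
\begin{equation}\label{eq:mixed}
d\le\Lambda_{12}\bar\xi\bar\zeta+C_0\tau(\xi^2+\zeta^2)+C_0\one\{|\xi|>\tau^2,\ |\zeta|>\tau^2\}.
\end{equation}
If $|\xi|,|\zeta|\le\tau$, this follows from the bound on third derivatives. Otherwise $\bar\xi\bar\zeta=0$, and we use $|d|\le C_0|\xi\zeta|$. Say $|\xi|>\tau$. If $|\zeta|\le\tau^2$, then $|\xi\zeta|\le\tau\xi^2$. If not, the indicator equals one. This proves \eqref{eq:mixed}.

Put $B=2R/\tau^4$. By Chebyshev's inequality, the set $S=\{|f_t|>\tau^2\}\cup\{|f'_t|>\tau^2\}$ has $\mu(S)\le B/N$. By \eqref{eq:sse}, the indicator in \eqref{eq:mixed} has expectation at most
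\[
\rho\,e_G(S)+(1-\rho)\mu(S)^2\le\omega/N+B^2/N^2.
\]
Since $\E\xi=0$, we have $|\E\bar\xi|\le\E\xi^2/\tau\le R/(\tau N)$, and likewise for $\bar\zeta$. Splitting according to how the pair was drawn gives
\[
\E\,\bar\xi\bar\zeta\le\rho\sqrt{\E\bar\xi^2\,\E\bar\zeta^2}+R^2/(\tau N)^2.
\]
Now add \eqref{eq:pure}, its counterpart and \eqref{eq:mixed}, take expectations, and apply \eqref{eq:hess} with $a^2=\E\bar\xi^2$ and $b^2=\E\bar\zeta^2$. The result is
\[
\E[\Lambda(M_{t+1},M'_{t+1})\mid\mathcal F_t]-\Lambda(M_t,M'_t)\le\frac{\beta}{N},\qquad \beta=C_0\Big(4\tau R+\omega+\frac{B^2+R^2/\tau^2}{N}\Big).
\]

\paragraph{Summing the steps.}
We obtain $\E\Lambda(M_\nu,M'_\nu)\le\Lambda(M_0,M'_0)+\beta$. Also
\[
\E\,M_TM'_T\le\E\,M_\nu M'_\nu+\Pr[\nu<T]\le\E\Lambda(M_\nu,M'_\nu)+\Pr[\nu<T].
\]
With \eqref{eq:drop} and \eqref{eq:stop}, the total error for the original functions is at most
\[
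4\kappa+\frac{2\theta}{1-\rho}+\frac2{\theta R}+4C_0\tau R+C_0\omega+\frac{C_0(B^2+R^2/\tau^2)}{N}.
\]
Choose $\kappa,\theta,R,\tau,\omega,N_0$ in this order so that each of the six terms is at most $\gamma/6$. \qed

\section{Proof of Proposition~\ref{prop:sound}}\label{app:sound}
Let $U\in[0,1]^n$, and let $f$ be a nondecreasing function such that $f(g)$ has the distribution of $U_i$ for $i\sim\pi$. The level sets of $f$ are half-lines. Applying the $(\rho,\gamma)$-Gaussian property to the level sets of $U$ gives, for a random edge $(i,j)$,
\[
\E\,U_iU_j\le\int_0^1\!\!\int_0^1\Lambda_\rho\big(\pi(U>a),\pi(U>b)\big)\,da\,db+\gamma=\E f(g)f(g')+\gamma.
\]
Since $f$ is a multiple of a profile, it follows that
\begin{equation}\label{eq:bounded}
p\,\E\,U_iU_j-(1-p)(\E_\pi U)^2\le W_p(\rho)\,\E_\pi U^2+\gamma.
\end{equation}
The proposition follows from the next lemma with $D_{ij}=pa_{ij}/2m-(1-p)\pi_i\pi_j$. The sampling in its proof is related to correlated sampling of nonnegative vectors \cite{bhhrrs}, with weights like those of the embezzling states of \cite{vdh}.

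\begin{lemma}\label{lem:compress}
Let $\sum_{ij}|D_{ij}|\le1$, let $\pi$ be a probability vector, and let $c\in[0,1]$ and $L\ge1$. If $U^TDU\le c\sum_i\pi_iU_i^2+e^{-2L}$ for all $U\in[0,1]^n$, then $\cp(D)\le c+13/L$.
\end{lemma}

\begin{proof}
Let $v_i\in\bR_+^r$ be unit vectors with Gram matrix $Y$, and let $\alpha=e^{-L}$. On $[r]\times(0,1]$, with counting measure times Lebesgue measure, define
\[
h_i(t,y)=v_{it}\sqrt{\alpha/y}\;\one\{\alpha v_{it}^2\le y\le v_{it}^2\}.
\]
Then $0\le h_i\le1$, and the support of $h_i$ has measure at most one. Summing over the $t$ with $v_{it}v_{jt}>0$,
\[
\int h_ih_j=\alpha\sum_tv_{it}v_{jt}\big(L-|\ln(v_{it}^2/v_{jt}^2)|\big)_+ .
\]
We have $ab\,|\ln(a^2/b^2)|\le|a^2-b^2|$ for $a,b>0$, and $\sum_t|v_{it}^2-v_{jt}^2|\le2$. Hence $|\int h_ih_j-\alpha LY_{ij}|\le2\alpha$.

Take a Poisson process of intensity $\alpha$ on this space. Let $U_i$ be the largest value of $h_i$ at its points, or zero if there are no points. Fix $i,j$, possibly equal. The number of points in the union of the two supports is Poisson with some mean $\lambda\le2\alpha$. The event that there is exactly one such point contributes $e^{-\lambda}\alpha\int h_ih_j$ to $\E\,U_iU_j$. Since $\alpha\int h_ih_j\le\lambda$, this falls short of $\alpha\int h_ih_j$ by at most $\lambda^2$. The event that there are two or more contributes between $0$ and $\lambda^2/2$. Therefore
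\[
|\E\,U_iU_j-\alpha^2LY_{ij}|\le6\alpha^2.
\]
Averaging the hypothesis over $U$ now gives
\[
\alpha^2L\sum_{ij}D_{ij}Y_{ij}-6\alpha^2\le c(\alpha^2L+6\alpha^2)+\alpha^2.
\]
Dividing by $\alpha^2L$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:curve}(b,c)}\label{app:curve}
We prove both statements for every rational $\rho\in(0,1)$ in place of $s$. This suffices because $W$ is continuous. Fix $L\ge\max(1,26/\eps)$, and take $B,N_0,\omega$ from Theorem~\ref{thm:bag} with $\gamma=e^{-2L}$. By Proposition~\ref{prop:sound}, the bag graph has $Q_\infty\le W(\rho)+\eps$ whenever $N\ge N_0$ and \eqref{eq:sse} holds.

\paragraph{The integrality gap.}
Fix a small $\eta>0$. Let $G$ be the graph on $\{-1,1\}^d$ whose random edge has independent coordinate pairs, each with uniform marginals and correlation $1-\eta$. Hypercontractivity gives $e_G(S)\le\mu(S)^{2/(2-\eta)}$ for all $S$ and $d$ \cite{od}. The exponent exceeds one, so we can fix $N\ge N_0$ such that \eqref{eq:sse} holds for every $d$.

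As in \cite{kv}, we use tensor powers to make inner products nonnegative. The unit vectors $w(a)=(a\otimes a)/d$, for $a\in\{-1,1\}^d$, satisfy $w(a)^Tw(b)=(a^Tb/d)^2\ge0$. Assign to a bag $x$ the normalization of $\sum_tw(x_t)$. The resulting Gram matrix $X$ is feasible for \eqref{eq:sdp}.

Let $d\to\infty$ with $N$ fixed. In probability, $w(a)^Tw(b)$ tends to $(1-\eta)^2$ for a random edge of $G$, and to $0$ for an independent pair. So $\norm{\sum_tw(x_t)}^2\to N$ in probability, and bounded convergence gives
\begin{equation}\label{eq:gapX}
\edge(X)\to\rho(1-\eta)^2,\qquad\nul(X)\to0.
\end{equation}
Taking $\eta$ small and then $d$ large proves (b).

\paragraph{The reduction.}
Let $q=k^3$ and $J=12qB+1$. Choose $\eta>0$ with
\[
\eta\le\frac1{8k},\qquad \eta\le\frac1{8N_0},\qquad J^2\eta k\le\omega,
\]
and take $\delta$ from the SSEH. Let $G_0$ be an instance on $n_0$ nodes, where $\delta n_0\ge2$ is an integer. A random set of measure $\delta$ has $\E\,e_{G_0}(S)\ge\delta^2/2$. So \textsc{No} instances exist only if $\delta\le2\eta$, which we may therefore assume.

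Let $G$ be the disjoint union of $q$ copies of $G_0$. Put $N=\lfloor k/(2\delta)\rfloor$ and $\lambda=N\delta$. Then $k/4\le\lambda\le k/2$ and $N\ge N_0$. The reduction outputs $H(G,N,\rho)$, which has polynomial size because $q$ and $N$ are constants.

\paragraph{The \textsc{No} case.}
We verify \eqref{eq:sse}. Let $\mu(S)\le B/N$. The part of $S$ in any one copy has relative measure at most $qB/N\le4qB\delta$. It can be covered by at most $J$ sets of size $\lfloor\delta n_0/2\rfloor\ge\delta n_0/3$. Any two of these lie in a common set of measure $\delta$, which contains at most a fraction $\eta\delta$ of the edges of the copy. Summing over pairs and averaging over copies gives $e_G(S)\le J^2\eta\delta\le J^2\eta k/N\le\omega/N$.

\paragraph{The \textsc{Yes} case.}
Mark the nodes of the promised set in every copy. Let $n(x)$ count the marked coordinates of a bag $x$. If $1\le n(x)\le k$, let $v_x\in\bR_+^{q+1}$ be the normalized indicator of the set of copies in which $x$ has a marked coordinate. Otherwise let $v_x=e(q+1)$. These vectors have cardinality at most $k$ and do not depend on the order of the coordinates.

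The count $n(x)$ is binomial with mean $\lambda$. So $\Pr[n(x)=0]\le e^{-k/4}$, and $\Pr[n(x)>k]\le e^{-k/6}$ by the Chernoff bound. Two independent bags have marked coordinates in a common copy with probability at most $\lambda^2/q$. Hence $\nul(V^TV)=O(1/k)$.

For the edge term, call an index $t$ \emph{shared} if $(x_t,y_t)$ was drawn as an edge of $G$ and both ends are marked. The two ends then lie in the same copy. Each index is shared with probability at least $\rho(1-\eta)\delta$. Let $c$ be the number of shared indices. Outside an event of probability at most $2e^{-k/6}+\lambda^2/q$, each of the two bags has at most $k$ marked coordinates, and these lie in distinct copies. In that case
\[
v_x^Tv_y\ge\frac{c}{\sqrt{n(x)n(y)}}\ge\frac{2c}{n(x)+n(y)},
\]
where the fractions are read as zero if $c=0$. The last fraction is always at most one. Given that a particular index is shared, $n(x)+n(y)$ has mean at most $2+2\lambda$. Summing over indices and using Jensen's inequality,
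\[
\E\,\frac{2c}{n(x)+n(y)}\ge N\rho(1-\eta)\delta\cdot\frac{1}{1+\lambda}=\rho(1-\eta)\frac{\lambda}{1+\lambda}.
\]
Thus $Q_k\ge\rho-O(1/k)$ with an absolute constant, which proves (c). \qed

\paragraph{Simple unweighted graphs.}
The graphs above can be scaled to have integer weights $a_{ij}$ and a common degree $d$ that is polynomial in their size. Take a large prime $P\ge d$. Replace node $i$ by the nodes $(i,x,y)$ with $x,y\in\mathbb F_P$. Join $(i,x,y)$ to $(j,x',y')$ when $y+y'-xx'\in\{0,\dots,a_{ij}-1\}$. Solutions lift to the new graph with the same edge and null terms.

For each value of $y+y'-xx'$, the relation on $\mathbb F_P^2$ is $P$-regular. Two distinct points have one common neighbor if their first coordinates differ, and none otherwise. So its nontrivial eigenvalues have absolute value at most $\sqrt P$. Averaging $F$ and $F'$ over the copies of each node therefore changes their edge expectation by at most $P^{-1/2}$, and the new graph is $(\rho,\gamma+P^{-1/2})$-Gaussian. Each node has at most one loop, and deleting the loops changes all edge and null terms by $O(1/P)$.

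\section{Proof of Theorem~\ref{thm:cp}}\label{app:cp}
\paragraph{A dual formula.}
By \eqref{eq:chord}, every $K\in\mathcal K$ satisfies
\[
\max_x|K(x)-x|=\max_{p,\rho\in[0,1]}\big[p(\rho-K(\rho))+(1-p)K(0)\big].
\]
The bracket is affine in $K$. In the variables $(p,y)=(p,p\rho)$ it is continuous and concave on the triangle $0\le y\le p\le1$, because $pK(y/p)$ is convex. Sion's minimax theorem gives
\begin{equation}\label{eq:dual}
\Delta=\max_{p,\rho\in[0,1]}\big[p\rho-W_p(\rho)\big].
\end{equation}
Taking $p=1/2$ shows that $\Delta\ge\Gamma/2$. The function $W_p(\rho)$ is Lipschitz in $p$, and it is continuous in $\rho$ for the same reason as $W$. So for every $\eps'>0$ we can fix rational $p,\rho\in(0,1)$ with $p\rho-W_p(\rho)\ge\Delta-\eps'$.

\paragraph{Part (a).}
Let $X\in\DNN_n$ be the Gram matrix of unit vectors $z_i$. For a standard Gaussian vector $g$, put $u_i=\varphi(g^Tz_i)$. The matrix $(K_\varphi(X_{ij}))=\E\,uu^T$ has unit diagonal and lies in the closed convex cone of completely positive matrices. The same holds for mixtures, so the distance is at most $\Delta$.

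Conversely, by \eqref{eq:gapX} and Proposition~\ref{prop:sound}, there is a graph on which the linear form $p\edge-(1-p)\nul$ is at least $p\rho-\eps'$ at some $X\in\DNN_n$, and at most $W_p(\rho)+\eps'$ on $\CP_n$. The absolute values of its coefficients sum to at most one. So $X$ is at entrywise distance at least $\Delta-3\eps'$ from $\CP_n$.

\paragraph{Part (b).}
We combine Lemma~\ref{lem:compress} with the long-code reduction of \cite{kkmo}. Take a bipartite unique game with label set $[R]$, whose value is either at least $1-\eta$ or at most $\eta$. Fix an integer $q\ge1/\eps'$. The indices of $D$ are the pairs $(w,x)$, with $w$ a right vertex and $x\in[q]^R$.

Sample a left vertex $v$ in proportion to its degree, and two independent constraints at $v$. Let their right ends be $w,w'$, and let $\sigma,\sigma'$ be their bijections from right labels to left labels. Take $x\in[q]^R$ uniformly. Obtain $y$ by keeping each coordinate with probability $\rho$ and resampling it otherwise. Let $P_\rho$ be the law of the pair $((w,x\circ\sigma),(w',y\circ\sigma'))$, let $\pi$ be its marginal, and put $D=pP_\rho-(1-p)P_0$.

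If a labeling $\ell$ has value at least $1-\eta$, the vectors $e(x_{\ell(w)})$ show that $\cp(D)\ge p\rho(1-2\eta)-1/q$.

Suppose the game has value at most $\eta$. Given $U$ with entries in $[0,1]$, let $f_v(x)=\E_{w,\sigma}U(w,x\circ\sigma)$. With $\mathbb S_\rho(f)=\E f(x)f(y)$, we have
\[
U^TDU=\E_v\big[p\,\mathbb S_\rho(f_v)-(1-p)(\E f_v)^2\big],\qquad \E_v\norm{f_v}^2\le\E_\pi U^2 .
\]
We use three published facts.
\begin{itemize}
\item \emph{Decoding} \cite{kkmo}. The probability that $f_v$ has a coordinate whose influence in degrees at most $d$ exceeds $\tau$ is $O(\eta d/\tau^2)$.
\item \emph{Invariance} \cite{moo}. For all $q$ and $\theta\in(0,1)$ there are $d,\tau$ with the following property. Suppose $f:[q]^R\to[0,1]$ has no such coordinate. Expand $f$ in an orthonormal product basis, multiply its degree-$j$ part by $(1-\theta)^j$, and substitute independent Gaussians for the nonconstant basis functions of each coordinate. The result is within $\theta$ in $L^2$ of a $[0,1]$-valued function $\tilde f$.
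\item \emph{Borell's inequality} \cite{borell,mn}. For $\rho$-correlated standard Gaussian vectors $g,g'$ in any dimension, $\Pr[g\in A,\,g'\in A']\le\Lambda_\rho(\Pr[g\in A],\Pr[g'\in A'])$.
\end{itemize}
The substitution preserves the mean, the norm and the noise stability. Hence $|\E\tilde f-\E f|\le\theta$ and $\norm{\tilde f}\le\norm f+\theta$, and the two noise stabilities differ by $O(\theta/(1-\rho))$. By Borell's inequality, the derivation of \eqref{eq:bounded} applies to $\tilde f$ with $\gamma=0$. Averaging over $v$ gives
\[
U^TDU\le W_p(\rho)\,\E_\pi U^2+O\big(\theta/(1-\rho)\big)+O(\eta d/\tau^2).
\]
Take $L=13/\eps'$, and choose $\theta$ and then $\eta\le\eps'$ so that the errors total at most $e^{-2L}$. Lemma~\ref{lem:compress} gives $\cp(D)\le W_p(\rho)+\eps'$. The two cases differ by at least $\Delta-5\eps'$. \qed

\section{Proof of Theorem~\ref{thm:third}}\label{app:third}
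Take $\rho=4/5$ and let $f(u)=\Lambda_\rho(u,u)-u^2$. At $u=\Psi(h)$, the formula for $\Lambda_1$ in Appendix~\ref{app:bag} gives $f'(u)=2(\Psi(h/3)-\Psi(h))$. As a function of $h$, this is negative for $h<0$, increasing on $[0,h_1]$ and decreasing afterwards, where $h_1=\frac32\sqrt{\ln3}>\frac54$. Put
\[
u_0=\Psi(5/4)=0.10564\ldots,\qquad c=f'(u_0)=0.4656\ldots.
\]
Then $f(u)-cu$ first decreases, then increases until $u_0$, and then decreases. Its maximum on $[0,1]$ is thus attained at $0$ or at $u_0$.

Let $\theta_0=\arctan(1/3)$. Owen's formula \cite{owen} and Jensen's inequality give
\[
u_0-\Lambda_\rho(u_0,u_0)=\frac1\pi\int_0^{\theta_0}\exp\Big(-\frac{25}{32\cos^2\theta}\Big)d\theta\ge\frac{\theta_0}{\pi}\exp\Big(-\frac{25}{96\,\theta_0}\Big)>0.0455 .
\]
So $f(u_0)<0.0490<cu_0$, and $f(u)\le cu$ on all of $[0,1]$.

On a $(\rho,\gamma)$-Gaussian graph, a partition with $r$ parts therefore has modularity at most $c+r\gamma$. Merging the parts of any partition at random into $r$ groups multiplies its modularity by $1-1/r$ in expectation. Hence $(1-1/r)Q_1\le c+r\gamma$. Take $r$ large and then $\gamma$ small. By \eqref{eq:gapX}, the supremum of $\SDP-Q_1$ is at least $4/5-c>0.334$. \qed

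\section{Proof of Proposition~\ref{prop:num}}\label{app:num}
Let $Z(t)=\E(g-t)_+^2=(1+t^2)\Psi(t)-t\psi(t)$.

\paragraph{Lower bounds.}
For a profile $\varphi$, let $m_0=\E\varphi(g)$ and $m_1=\E\,g\varphi(g)$. After a reflection, $m_1\ge0$. By \eqref{eq:kernel},
\[
K_\varphi(0.6)-K_\varphi(0)\le0.6m_1^2+0.36(1-m_0^2-m_1^2)=0.36+0.24m_1^2-0.36m_0^2 .
\]
We claim that $0.24m_1^2-0.36m_0^2\le\frac{18}{43}(m_1-0.8m_0)_+^2$. If $m_1<0.8m_0$, the left side is negative. Otherwise the difference of the two sides is $\frac{3}{1075}(8m_1-15m_0)^2\ge0$.

Since $\varphi\ge0$, the Cauchy--Schwarz inequality gives $m_1-0.8m_0\le\E\,(g-0.8)_+\varphi(g)\le\sqrt{Z(0.8)}$, and $Z(0.8)<0.116$. So $W(0.6)<0.409$ and $\Gamma>0.19$. By \eqref{eq:dual}, $\Delta\ge\Gamma/2>0.095$.

\paragraph{Upper bounds.}
For $\varphi(x)=(x-t)_+/\sqrt{Z(t)}$, integration by parts gives
\[
w_0=\frac{(\psi(t)-t\Psi(t))^2}{Z(t)},\qquad w_1=\frac{\Psi(t)^2}{Z(t)},\qquad w_j=\frac{\psi(t)^2\,\mathrm{He}_{j-2}(t)^2}{j!\,Z(t)}\quad(j\ge2),
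\]
where $\mathrm{He}_j$ are the monic Hermite polynomials. These formulas give Table~\ref{tab}.

Let $P(x)=x-\sum_{j=1}^5w_jx^j$ with the tabulated values. On $[0,1]$ we have $x-K_\varphi(x)+K_\varphi(0)\le P(x)$ and $P''\le-0.7$. Hence $\max P\le P(x_0)+P'(x_0)^2/1.4$ for any $x_0\in[0,1]$.

For $t=3/4$, take $x_0=0.675$. Then $P(x_0)<0.21941$ and $|P'(x_0)|<0.005$, so $\Gamma<0.2195$. For $t=7/8$, take $x_0=0.65$. Then $P(x_0)<0.2231$ and $|P'(x_0)|<0.001$, so $x-K_\varphi(x)<0.2232-0.1118<0.112$. By \eqref{eq:chord}, also $K_\varphi(x)-x\le w_0<0.112$. Thus $\Delta<0.112$. \qed

\end{document}
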